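# A Short Proof of Consistency for Meta-Learning with Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. learn the prior variance of a hierarchical meta-learning model from validation data, and show in a Gaussian example that the resulting estimate is consistent. Their analysis substitutes the fitted parameters into the update, expands it, and passes to the limit term by term. We replace this calculation with one observation: the update is a sample covariance. Its sign and its unique zero can then be read off directly. One short argument covers the estimators of both the workshop and the conference versions of their paper, gives almost sure convergence, and uses only two moments of the data.

## 1 Introduction

A meta-learner must decide how far its parameters may move when it meets a new task. Chen et al. [1] control this with a normal prior, whose mean $\phi$ and variance $\sigma^2$ are learned across tasks. Their main theoretical result [1, Proposition 4] concerns a univariate normal model. It says that fitting $\phi$ on training data and $\sigma^2$ on validation data recovers both true values as the number of tasks grows. The conference version [2, Proposition 1] obtains convergence in probability when both parameters are fitted on validation data.

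We give one short proof of both statements. The update for $\log\sigma^2$ is a sum, over tasks, of a displacement times a validation residual. One rule for $\phi$ makes the displacements sum to zero, and the other does the same for the residuals. In either case the update is a covariance, so $\phi$ drops out of it. What remains compares the current shrinkage weight with a regression slope. The link between shrinkage and regression is well known [3–5], and our contribution is the reduction of this update to it. Appendix A reviews the earlier work.

The only outside result we use is the strong law of large numbers: averages of i.i.d. integrable random variables converge almost surely to their expectation. For completeness, Appendix B also derives the other statements of [1] about this example.

## 2 Hierarchical Bayes formulation of the Gaussian example

We work in the setting of [1, Appendix B], with $T$ independent tasks and fixed sample sizes $N,K\ge 1$.

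**Example** (Univariate normal tasks)**.** Task $t$ has a parameter $\theta_t^{\rm True}\sim\mathcal N(\phi_{\rm True},\sigma^2_{\rm True})$. Given this parameter, its $N$ training and $K$ validation observations are i.i.d. $\mathcal N(\theta_t^{\rm True},1)$.

We take $\sigma_{\rm True}>0$, and treat the boundary value $0$ in Appendix B.2. Let $x_t$ and $y_t$ be the means of the training and validation observations of task $t$. A bar denotes an average over tasks, and

$$\operatorname{cov}(u,v)=\frac1T\sum_{t=1}^T u_tv_t-\bar u\,\bar v$$

is the sample covariance. It is bilinear, and adding a constant to either argument does not change it. If $\bar u=0$ or $\bar v=0$, then $\sum_t u_tv_t=T\operatorname{cov}(u,v)$.

With a flat prior on $\phi$, the training and validation objectives are, up to additive constants,

$$\ell_{\rm MAP}=-\frac T2\log\sigma^2-\frac1{2\sigma^2}\sum_t(\theta_t-\phi)^2-\frac N2\sum_t(x_t-\theta_t)^2, \tag{1}$$

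$$\ell_{\rm PLL}=-\frac K2\sum_t(y_t-\theta_t)^2. \tag{2}$$

## 3 Learning strategy

For each $\sigma^2>0$, the method of [1] maximizes $\ell_{\rm MAP}$ over $(\theta_{1:T},\phi)$. The objective is a strictly concave quadratic in these variables, so its maximizer is characterized by the first-order conditions

$$\theta_t-\phi=N\sigma^2(x_t-\theta_t),\qquad t=1,\dots,T, \tag{3}$$

$$\sum_t(\theta_t-\phi)=0. \tag{4a}$$

The variant in [2, Proposition 1] keeps Eq. (3) but fits $\phi$ with $\ell_{\rm PLL}$. As Appendix C verifies, this replaces Eq. (4a) by

$$\sum_t(y_t-\theta_t)=0. \tag{4b}$$

The variable $\log\sigma^2$ is then moved in the direction defined in [1, Eq. (4)],

$$g(\sigma^2)=\sum_t(\theta_t-\phi)\frac{\partial\ell_{\rm PLL}}{\partial\theta_t}=K\sum_t(\theta_t-\phi)(y_t-\theta_t). \tag{5}$$

A *stationary point* $(\hat\phi,\hat\sigma^2)$ consists of a zero $\hat\sigma^2>0$ of $g$ and the corresponding value of $\phi$.

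## 4 Consistency analysis

**Proposition 1** (Consistency of the stationary point)**.** *Determine $\theta_{1:T}$ and $\phi$ by Eq. (3) and either Eq. (4a) or Eq. (4b). Almost surely, for all large $T$ there is exactly one stationary point, $g(\sigma^2)$ has the sign of $\hat\sigma^2-\sigma^2$ for every $\sigma^2>0$, and*

$$\hat\phi\to\phi_{\rm True},\qquad \hat\sigma^2\to\sigma^2_{\rm True}\qquad\text{as }T\to\infty.$$

*Proof.* The weight $w=w(\sigma^2)=\sigma^2/(\sigma^2+1/N)$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$, and Eq. (3) reads

$$\theta_t=wx_t+(1-w)\phi. \tag{6}$$

Averaging over $t$ turns Eq. (4a) into $\phi=\bar x$, and Eq. (4b) into $\phi=\bar x+(\bar y-\bar x)/(1-w)$.

Under either rule, one of the two factors in Eq. (5) sums to zero. The sum is therefore $T$ times a covariance, in which the terms containing $\phi$ are constants and can be dropped:

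$$g=KT\operatorname{cov}(wx,\;y-wx)=KTw\,\big[\operatorname{cov}(x,y)-w\operatorname{cov}(x,x)\big]. \tag{7}$$

Each of $x_t$ and $y_t$ is $\theta_t^{\rm True}$ plus its own independent centered error, and the error in $x_t$ has variance $1/N$. By the strong law, almost surely $\bar x,\bar y\to\phi_{\rm True}$ and

$$\beta:=\frac{\operatorname{cov}(x,y)}{\operatorname{cov}(x,x)}\;\longrightarrow\;\frac{\sigma^2_{\rm True}}{\sigma^2_{\rm True}+1/N}=w(\sigma^2_{\rm True}). \tag{8}$$

Thus for large $T$ we have $\operatorname{cov}(x,x)>0$ and $0<\beta<1$, and $g$ has the sign of $\beta-w$. Its only zero is $\hat\sigma^2=w^{-1}(\beta)$, which tends to $\sigma^2_{\rm True}$. At $w=\beta$, both expressions for $\phi$ tend to $\phi_{\rm True}$. □

**Strength of the statement.** Case (4a) gives [1, Proposition 4]. Case (4b) gives [2, Proposition 1], with almost sure convergence in place of convergence in probability. The former result can also be read as a claim about the zero of the limiting update. This reading is covered too, because Eq. (7) gives

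$$g/T\;\longrightarrow\;K\big(\sigma^2_{\rm True}+1/N\big)\,w(\sigma^2)\,\big[w(\sigma^2_{\rm True})-w(\sigma^2)\big],$$

which has the sign of $\sigma^2_{\rm True}-\sigma^2$.

**Comparison with the earlier proofs.** The proof in [1, Eqs. (19)–(22)] inserts the solved values of $\theta_t$ and $\phi$ into the update and obtains a rational expression in $\sigma^2$. It then writes down the bivariate normal law of $(x_t,y_t)$, expands the product, and collects the limits of its terms in a calculation that is left to the reader. That limit is taken at fixed $\sigma$, so a further step is needed to reach the stationary points at finite $T$. The proof of [2, Proposition 1] also goes through substitution and the bivariate normal law.

Those proofs are elementary, and they share with ours the formula (6) and the law of large numbers. The saving lies between these two steps. The value of $\phi$ is never inserted into the update, the expansion reduces to one use of bilinearity, and no equation is solved for $\sigma^2$. Since Eq. (7) holds for all $\sigma^2$ at finite $T$, the single limit (8) gives existence, uniqueness, the direction of the update and consistency, for both estimators at once.

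## 5 Conclusions

In the Gaussian example, the shrinkage update moves the weight $w$ toward the slope of the validation means on the training means. That slope converges to the true weight, which proves consistency. As in [1], the analysis assumes that $\theta_{1:T}$ and $\phi$ are fitted exactly for each $\sigma^2$. It does not address truncated inner loops or nonlinear observation models.

## A Related work

The model, the update and the consistency statements are due to Chen et al. [1, 2]. Theirs are the only earlier proofs of these statements that we know of.

The weighted average in Eq. (6) is the textbook posterior mean of a normal hierarchical model [6]. In classical test theory its weight is called the reliability, and its identification with the population slope in Eq. (8) is standard [7]. Stigler [3] explains shrinkage estimators as regressions of the true means on the observed ones. Coey and Cunningham [4] estimate the amount of shrinkage by regressing one part of a split experiment on the other, and Ignatiadis et al. [5] extend this to general regressions on replicates. The statistic $\beta$ is the slope of such a split-sample regression. What we add is Eq. (7), which reduces the meta-learning update to this slope under either rule for $\phi$.

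Within meta-learning, Bai et al. [8] study how the train-validation split affects the estimation of a shared center in linear models. Zou and Lu [9] analyze a predictive-likelihood estimator through general M-estimation theory, under regularity conditions. Our proof uses neither analysis.

## B Further analysis of the Gaussian example

Throughout this appendix, $S=\operatorname{cov}(x,x)$ and $s=\log\sigma^2$. Note that $dw/ds=w(1-w)$.

### B.1 Estimating σ with the training objective

We showed above that the MAP estimate of $\phi$ is $\bar x$ for every $\sigma>0$. Its law is $\mathcal N\big(\phi_{\rm True},(\sigma^2_{\rm True}+1/N)/T\big)$, which is [1, Proposition 2]. Setting every $\theta_t=\phi$ in Eq. (1) and letting $\sigma\to0^+$ sends $\ell_{\rm MAP}$ to $+\infty$, which is [1, Proposition 1].

The next two statements are [1, Proposition 3 and Corollary 1], with gradient ascent understood as gradient flow in $s$. The proof is a condensed form of the one given there.

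**Proposition 2** (Ascent on the training objective)**.** *Let $L=\max_{\theta_{1:T},\phi}\ell_{\rm MAP}$. If $S<4/N$, gradient flow on $L$ sends $\sigma^2$ to $0$. If $S\ge4/N$, let*

$$\sigma^2_\pm=\tfrac12\Big(S-\tfrac2N\pm\sqrt{S\big(S-\tfrac4N\big)}\Big).$$

*Then $\sigma^2$ tends to $0$ from any start below $\sigma^2_-$, and to $\sigma^2_+$ from any start above $\sigma^2_-$. When $S>4/N$, the point $\sigma_+^2$ is a local maximum.*

**Corollary 1.** *Almost surely, if $\sigma^2_{\rm True}<3/N$ then $S<4/N$ for all large $T$, and if $\sigma^2_{\rm True}>3/N$ then*

$$\sigma^2_\pm\to\tfrac12\Big(\sigma^2_{\rm True}-\tfrac1N\pm\sqrt{\big(\sigma^2_{\rm True}+\tfrac1N\big)\big(\sigma^2_{\rm True}-\tfrac3N\big)}\Big).$$

*Proof of Proposition 2 and Corollary 1.* At the maximizer, the derivatives in $\theta_t$ and $\phi$ vanish and $\theta_t-\phi=w(x_t-\bar x)$. Hence

$$\frac{dL}{ds}=\frac T2\Big(\frac{w^2S}{\sigma^2}-1\Big),$$

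which has the sign of $S\sigma^2-(\sigma^2+1/N)^2$. If $S<4/N$, this is negative because $(\sigma^2+1/N)^2\ge4\sigma^2/N$. Otherwise it equals $-(\sigma^2-\sigma^2_-)(\sigma^2-\sigma^2_+)$, with both roots positive. A one-dimensional flow moves monotonically to the next zero in its direction of travel, or to the end of the line if there is none. This proves the proposition. The corollary follows from $S\to\sigma^2_{\rm True}+1/N$. □

### B.2 Estimating σ with the validation update

The sign statement in Proposition 1 already shows that the flow $\dot s=g$ converges to $\log\hat\sigma^2$ from every start. Eq. (7) also gives an explicit step size for the discrete iteration.

**Proposition 3** (Convergence of the iteration)**.** *Suppose $S>0$ and $0<\beta<1$, as holds almost surely for all large $T$. If $0<\eta\le2/(KS)$, the iteration $s\leftarrow s+\eta g/T$ converges monotonically to $\hat s=\log\hat\sigma^2$ from every start.*

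*Proof.* By Eq. (7), the iteration map is $F(s)=s+\eta KS\,w(\beta-w)$. Since $0<w(1-w)\le1/4$ and $\beta-2w>-2$,

$$F'(s)=1+\eta KS\,w(1-w)(\beta-2w)>1-\eta KS/2\ge0.$$

Thus $F$ is strictly increasing and fixes $\hat s$. Together with the sign of $g$, this places $F(s)$ strictly between $s$ and $\hat s$ whenever $s\ne\hat s$. The iterates are monotone and bounded, so they converge to the only fixed point, $\hat s$. □

**Zero true variance.** If $\sigma_{\rm True}=0$, Eqs. (7) and (8) still hold and $\beta\to0$. When $\beta\le0$, the update is negative everywhere and drives $\sigma^2$ to $0$. Setting $w(0)=0$, the estimate for large $T$ is $\hat\sigma^2=w^{-1}(\max\{\beta,0\})$, which tends to $0$. As before, $\hat\phi\to\phi_{\rm True}$.

**Non-normal data.** The proof of Proposition 1 does not use normality of the data. It applies to any i.i.d. square-integrable pairs $(x_t,y_t)$ with common mean $\phi_{\rm True}$, covariance $\sigma^2_{\rm True}$ and $\operatorname{Var}(x_t)=\sigma^2_{\rm True}+1/N$.

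## C Derivation of the exact gradient of the validation objective

This appendix is needed only to match case (4b) with the estimator of [2, Proposition 1], which is defined as a zero of the exact gradient of $\ell_{\rm PLL}$.

Regard $\theta_t=\phi+w(x_t-\phi)$ as a function of $(\phi,\log\sigma^2)$. Its two partial derivatives are $1-w$ and $w(1-w)(x_t-\phi)=(1-w)(\theta_t-\phi)$. By the chain rule,

$$\frac{\partial\ell_{\rm PLL}}{\partial\phi}=(1-w)K\sum_t(y_t-\theta_t),\qquad \frac{\partial\ell_{\rm PLL}}{\partial\log\sigma^2}=(1-w)K\sum_t(\theta_t-\phi)(y_t-\theta_t).$$

Since $1-w>0$, the gradient vanishes exactly when Eq. (4b) holds and $g=0$.
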